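\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\G{\mathcal{G}}
\def\E{\mathcal{E}}
\def\Z{\mathcal{Z}}
\def\Sat{\mathcal{S}}
\def\op{\mathfrak{O}}
\def\otp{\mathrm{otp}}
\def\qo#1{\mathrm{qo}(#1)}
\def\closure#1{\mathrm{ss}(#1)}
\def\dn{{\downarrow}}
\def\up{{\uparrow}}

\title[Order types of deformations]{Order types of deformations of better elastic set systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akama proved that a monotone function takes every set system corresponding to a better quasi-ordering (BQO) to another such set system. We prove the optimal quantitative form of this theorem. For every ordinal $\alpha$, assuming that the given BQO has maximal order type $\alpha$, we determine the least upper bound of the order type of the image, and that of the maximal order type of the BQO of the image. The bounds are attained exactly when $\alpha$ is a finite sum of decreasing products of distinct infinite regular cardinals. For $\alpha$ of infinite cardinality $\kappa$, they are smaller than $\kappa^+$ exactly when $\kappa$ is regular and $\alpha<\kappa^2$. In terms of orderings, we obtain the optimal bounds for the maximal order types of the full powerset and the full double powerset of a BQO.
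\end{abstract}

\maketitle

\section{Introduction}

A \emph{set system} is a family $\L$ of subsets of a set. A \emph{well quasi-ordering} (\textsc{wqo}) is a quasi-ordering in which every infinite sequence has terms $x_i\le x_j$ with $i<j$. The powerset of a \textsc{wqo}, ordered by domination, need not be a \textsc{wqo}~\cite{Rado}. The powerset of a \emph{better quasi-ordering} (\textsc{bqo}) is always a \textsc{bqo}; see \cite{Marcone,Pequignot}.

With applications to learning from positive data in mind, Akama~\cite{A1,A2} connected these notions in the following way.

(i) A set system $\L$ has an \emph{order type} $\dim\L$, the rank of the tree of a game between a teacher and a learner (Definition~\ref{def:dim}).

(ii) It also induces a quasi-ordering $\qo\L$ of $\bigcup\L$, in which $x\le y$ if every member of $\L$ containing $x$ contains $y$. Conversely, the upper-closed subsets of a \textsc{wqo} $X$ form a set system $\closure X$. One has $\qo{\closure X}=X$, and $\dim\closure X$ is the \emph{maximal order type} $\otp(X)$ of de Jongh and Parikh~\cite{JP}.

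(iii) $\L$ is a \emph{better elastic set system} (\textsc{bess}) if $\qo\L$ is a \textsc{bqo}. A \emph{deformation} is a function between set systems that preserves inclusion. The main theorem of \cite{A2} is:

\begin{proposition}[{\cite[Theorem~2]{A2}}]\label{prop:akama}
The image $\op[\M]$ of a \textsc{bess} $\M$ under a deformation $\op$ is a \textsc{bess}.
\end{proposition}

This gives no estimate for the order type of the image. The problem of how much an operation can increase order types is posed in \cite[Question~4]{A1}. It is treated there, with Ramsey numbers, for continuous deformations of bounded branching. For arbitrary deformations of \textsc{bess}s, the problem amounts to bounding $\otp(\D X)$ and $\otp(\D\D X)$ in terms of $\otp(X)$, where $\D X$ is the set of \emph{all} lower-closed subsets of a \textsc{bqo} $X$.

The closest earlier results are of two kinds. The \emph{finitely generated} lower-closed sets have maximal order type at most $2^{\otp(X)}$, and this is optimal~\cite{Abriola,AW}; see \cite{CP} for recent results on related finitary constructions. For $X=\mathbb N^n$, Aschenbrenner and Pong~\cite{AP} estimated $\otp(\D X)$, and Altman and Weiermann~\cite{AW} computed it. We know of no earlier determination of the bounds for general $X$.

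Theorem~\ref{thm:main} gives the least upper bounds of both $\dim\op[\M]$ and $\otp(\qo{\op[\M]})$, for every value $\alpha$ of $\otp(\qo\M)$. The answer is quite different from the finitary one. If $\alpha=\omega\cdot2$, the two maxima are
\[
\omega^2+\omega\cdot2+1\qquad\text{and}\qquad\omega^{\omega+4}+\omega^2+\omega\cdot2+2 .
\]
If $\alpha=\omega^2$, both order types can exceed any given countable ordinal. At $\alpha=\omega_1$ there are maxima again. In general the answer is governed by the factorization of the Cantor normal form terms of $\alpha$ into regular cardinals.

The main step is a description of the ideals of an arbitrary \textsc{bqo} of type $\kappa\beta$, with $\kappa$ regular and $\beta<\kappa$, by the ideals of a \textsc{bqo} of type $\beta$. Division of a maximal order type by its cardinality was used by Delhomm\'e and Pouzet~\cite{DP} for a different extremal problem, on intersections of orderings. Our examples adapt Rado's ordering~\cite{Rado} and the lower-bound method of \cite{AW}.

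Section~\ref{sec:prelim} collects facts on maximal order types and ideals. Section~\ref{sec:upper} states the theorem and proves the upper bounds, and Section~\ref{sec:lower} proves their optimality. The appendix recalls the definition of $\dim$ and translates deformations into powerset orderings.

\section{Maximal order types and powerset orderings}\label{sec:prelim}

All arithmetic, including $2^\xi$ and $\kappa^2$, is \emph{ordinal} arithmetic. The natural sum and product are $\oplus$ and $\otimes$, and $\xi-1$ is the predecessor of a successor ordinal $\xi$. The powers of $\omega$ are called \emph{indecomposable}. Every ordinal is uniquely a finite non-increasing sum of indecomposable ordinals, its \emph{terms}; such a sum equals the natural sum. We use the identities
\[
2^{\xi\oplus\eta}=2^\xi\otimes2^\eta,\qquad 2^{\omega\xi}=\omega^\xi,\qquad 2^\kappa=\kappa,\qquad \kappa\otimes\beta=\kappa\beta ,
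\]
where $\kappa$ is an infinite cardinal and $\beta<\kappa$. We put $[n]=\{1,\dots,n\}$.

\subsection{Maximal order types}

We identify equivalent elements, so all quasi-orderings are partial orderings. We call $\otp(X)$ simply the \emph{type} of $X$. The lower and upper closures of $Y$ are $\dn Y$ and $\up Y$. A \emph{$\kappa$-chain} is a strictly increasing sequence of length $\kappa$.

A transfinite sequence of elements is \emph{progressive} if no term is $\le$ an earlier term. A sequence of subsets is progressive if no element of one of them is $\le$ an element of an earlier one. In a sequence of length $\kappa\delta$, the \emph{$b$-th block} consists of the terms with indices in $[\kappa b,\kappa b+\kappa)$.

\begin{fact}\label{fact:otp}
Let $X$ and $Y$ be \textsc{wqo}s.
\begin{enumerate}
\item \cite{JP,KT} $\otp(X)$ is the greatest length of a progressive sequence in $X$, and some such sequence of length $\otp(X)$ enumerates $X$. It is also the rank of the tree of finite sequences with $x_i\not\le x_j$ for $i<j$. Thus $\otp(X)=\sup_{x}(\otp(X\setminus\up x)+1)$.
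\item \cite{JP} Subsets and monotone images of $X$ have type at most $\otp(X)$. Moreover $\otp(X\sqcup Y)=\otp(X)\oplus\otp(Y)$ and $\otp(X\times Y)=\otp(X)\otimes\otp(Y)$. In particular, the type of a finite union is at most the natural sum of the types.
\item \cite[Lemma~2.1]{DP} If $\otp(X)=\alpha_1+\dots+\alpha_k$, then $X$ has a partition into subsets of types $\alpha_1,\dots,\alpha_k$.
\item Every subset of $X$ of infinite cardinality $\kappa$ includes a $\kappa$-chain. This follows from the Erd\H os--Dushnik--Miller theorem $\kappa\to(\kappa,\omega)^2$~\cite{DM}.
\end{enumerate}
\end{fact}

We shall use four consequences without further reference.
\begin{itemize}
\item If $(Y_b)_b$ is a progressive sequence of subsets, then $\otp(\bigcup_bY_b)\ge\sum_b\otp(Y_b)$.
\item A progressive sequence of length $\otp(X)$ is cofinal in $X$, since otherwise it could be extended.
\item If $\otp(X)$ is indecomposable, then $X$ is directed. Otherwise $X$ is the union of two sets $X\setminus\up x$ and $X\setminus\up y$ of smaller type.
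\item Placing a well-ordered chain above $X$ raises its type to any prescribed larger ordinal. We call this \emph{padding}.
\end{itemize}
Well-orderings are \textsc{bqo}s. The \textsc{bqo}s are closed under subsets, monotone images, finite unions, finite products and $\D$; see \cite{Marcone,Pequignot}. In particular they are closed under padding.

\subsection{Ideals and powerset orderings}

An \emph{ideal} is a nonempty, directed, lower-closed set. Let $\D X$, $\F X$ and $\I X$ consist of the lower-closed subsets of $X$, the sets $\dn G$ with $G$ finite (possibly empty), and the ideals, respectively. All three are ordered by inclusion. If $Y\subseteq X$, lower closure embeds $\D Y$, $\F Y$, $\I Y$ into $\D X$, $\F X$, $\I X$. Also $X$ embeds into $\I X$.

We recall some standard properties; see \cite{Ideal}. An ideal included in a finite union of lower-closed sets is included in one of them. If $X=X_1\cup\dots\cup X_k$, then $\I X$ is covered by the copies of the $\I X_j$. The operation $\I$ commutes with finite products and disjoint sums, and $\I\F X\cong\D X$. In a \textsc{wqo}, every lower-closed set is a finite union of ideals, and its complement is finitely generated. Hence $|\D X|=|X|$ for an infinite \textsc{wqo}, and for a \textsc{bqo} we have
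\begin{equation}\label{eq:DFI}
\D X\cong\F\I X,\qquad \I\D X\cong\D\I X,\qquad \D^2X\cong\F^2\I^2X .
\end{equation}

\begin{fact}[{Schmitz and Schnoebelen; \cite[Lemma~2.2]{AW}, \cite{Abriola}}]\label{fact:fin}
If $X$ is a \textsc{wqo}, so is $\F X$, and $\otp(\F X)\le2^{\otp(X)}$.
\end{fact}

\begin{lemma}\label{lem:cells}
Let $V$ be a finite upper-closed subset of a \textsc{wqo} $W$. For $S\in\D V$, put $W/S=W\setminus(V\cup\dn S)$, and call $C_S=\{w\in\F W\;;\;w\cap V=S\}$ a \emph{cell}. Then $C_S\cong\F(W/S)$, and the cells can be listed progressively with non-increasing types. Moreover
\[
\otp(\F W)\le\bigoplus_{S\in\D V}\otp(\F(W/S)),
\]
with equality if all summands are indecomposable.
\end{lemma}

\begin{proof}
The isomorphism takes the set generated by a finite $G\subseteq W/S$ to $\dn(S\cup G)$. If a member of $C_S$ is included in a member of $C_{S'}$, then $S\subseteq S'$, so $W/S'\subseteq W/S$ and $\otp(C_{S'})\le\otp(C_S)$. Hence we may list the cells by decreasing type, breaking ties by increasing $|S|$. The type of their union lies between the resulting ordinal sum and the natural sum.
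\end{proof}

\section{Order types of deformations --- upper bounds by ideals}\label{sec:upper}

\begin{definition}
A \emph{monomial} is a product $m=\kappa_1\cdots\kappa_n$ of infinite regular cardinals $\kappa_1>\dots>\kappa_n$, where $n\ge0$. An ordinal is \emph{multilinear} if all its terms are monomials. An infinite indecomposable ordinal $\beta$ is \emph{wild} if $|\beta|$ is singular or $\beta\ge|\beta|^2$.
\end{definition}

An infinite indecomposable ordinal that is not wild has the form $\kappa\beta$, with $\kappa$ regular and $\beta<\kappa$ indecomposable. Repeating this division shows that an indecomposable ordinal which is not a monomial is uniquely of the form $m\beta$, where $m$ is a monomial and $\beta$ is wild and smaller than every factor of $m$. We always write such an ordinal in this form.

\begin{definition}\label{def:bounds}
Let $r\in\{1,2\}$. For a monomial $m=\kappa_1\cdots\kappa_n$, put
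\[
m^{[r]}=(\kappa_1+r)\otimes\dots\otimes(\kappa_n+r),\qquad \partial m=m^{[1]}-1 .
\]
For an ordinal $\alpha$, let $m_1,\dots,m_k$ be its monomial terms, with repetitions. Let $\theta$ be the maximum of $m\cdot|\beta|^+$ over its other terms $m\beta$, or $0$ if there are none. Put
\[
\alpha^{[r]}=\bigl(m_1^{[r]}\oplus\dots\oplus m_k^{[r]}\bigr)+\theta .
\]
A family of sets is \emph{hereditary} if it is closed under subsets. For successor ordinals $x_1,\dots,x_k$, write $x_A=\bigotimes_{j\in A}x_j$ and
\[
E(x_1,\dots,x_k)=\bigoplus_{\Delta}2^{\bigoplus_{A\in\Delta}(x_A-1)},
\]
where $\Delta$ ranges over the nonempty hereditary families of subsets of $[k]$. Finally, put $u(m)=E(\kappa_1+1,\dots,\kappa_n+1)$.
\end{definition}

The finite part of $u(m)$ is $1$, since only $\Delta=\{\emptyset\}$ contributes a finite summand and the other summands are infinite powers of $\omega$. For $A\subseteq[n]$, we write $\kappa_A$ for the monomial with factors $\kappa_i$ $(i\in A)$. Then $m^{[1]}=\bigoplus_A\kappa_A$ and $m^{[2]}=\bigoplus_A\kappa_A^{[1]}$.

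\begin{theorem}\label{thm:main}
Let $\M$ be a \textsc{bess} with $\otp(\qo\M)=\alpha$, and let $\L$ be its image under a deformation. Then $\L$ is a \textsc{bess}, and the following hold.
\begin{enumerate}
\item If $\alpha$ is multilinear, with terms $m_1,\dots,m_k$, then
\begin{align*}
\dim\L&\le\bigl(2^{\partial m_1}+1\bigr)\otimes\dots\otimes\bigl(2^{\partial m_k}+1\bigr),\\
1+\otp(\qo\L)&\le E\bigl(u(m_1),\dots,u(m_k)\bigr)+1 .
\end{align*}
For every such $\alpha$, each bound is attained.
\item If $\alpha$ is not multilinear, then
\[
\dim\L<2^{\alpha^{[1]}},\qquad \otp(\qo\L)<2^{2^{\alpha^{[2]}}} .
\]
For every such $\alpha$, each bound is the supremum of the possible values.
\end{enumerate}
\end{theorem}

The next lemma, proved in the appendix, reduces the theorem to a statement about orderings.

\begin{lemma}\label{lem:translate}
Let $\M$ be a \textsc{bess}, $X=\qo\M$, and $\op$ a deformation of $\M$. Then $\op[\M]$ is a \textsc{bess}, and
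\[
\dim\op[\M]\le\otp(\D X),\qquad 1+\otp(\qo{\op[\M]})\le\otp(\D^2X).
\]
If $\M=\closure X$, each of these is an equality for a suitable $\op$.
\end{lemma}

It therefore suffices to prove that the right-hand sides in Theorem~\ref{thm:main} bound $\otp(\D X)$ and $\otp(\D^2X)$, optimally in the stated sense, as $X$ ranges over the \textsc{bqo}s of type $\alpha$.

\subsection{Division by a regular cardinal}

Let $\kappa$ be an infinite regular cardinal. Call an ideal \emph{small} if it has a cofinal subset of cardinality less than $\kappa$. Regularity gives two pigeonhole principles.
\begin{enumerate}
\item[(a)] If a $\kappa$-chain lies in a union of fewer than $\kappa$ lower-closed sets, then it lies in one of them.
\item[(b)] If a small ideal is included in the union of a $\kappa$-chain of lower-closed sets, then it is included in one of them.
\end{enumerate}

\begin{lemma}\label{lem:divide}
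Let $X$ be a \textsc{bqo} of type $\kappa\beta$, where $0<\beta<\kappa$. Let $K\subseteq\I X$ consist of the ideals generated by $\kappa$-chains, and put $\Sat=\{\bigcup H\;;\;H\in\I K\}\subseteq\I X$.
\begin{enumerate}
\item $\otp(K)=\beta$, $\Sat\cong\I K$, and $|\Sat|<\kappa$.
\item $\Sat$ is cofinal in $\I X$ and contains every ideal that is not small.
\item For each progressive sequence of length $\kappa\delta$ in $\I X$, there is a progressive sequence $(L_b)_{b<\delta}$ in $\Sat$ such that $L_b$ is the union of a $\kappa$-chain of small ideals from the $b$-th block.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a progressive enumeration of $X$ of length $\kappa\beta$, and choose a $\kappa$-chain in each block. The ideals generated by these chains form a progressive sequence, so $\otp(K)\ge\beta$. The chains together form a progressive sequence of length $\kappa\beta$, which must be cofinal. Hence
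\begin{equation}\label{eq:cover}
X=\bigcup K .
\end{equation}

Suppose that $(I_b)_{b\le\beta}$ is progressive in $K$. By (a), $I_b\setminus\bigcup_{c<b}I_c$ is nonempty. Being upper-closed in $I_b$, it includes a tail of a $\kappa$-chain generating $I_b$. These tails form a progressive sequence of subsets, so $\otp(X)\ge\kappa(\beta+1)$, a contradiction. Thus $\otp(K)=\beta$, and both $K$ and $\I K$ have fewer than $\kappa$ elements. By (a) again, $\bigcup H\subseteq\bigcup H'$ implies $H\subseteq H'$ for $H,H'\in\I K$. So $\Sat\cong\I K$.

(2) If $D$ is a union of members of $K$, then $\{I\in K\;;\;I\subseteq D\}$ is a finite union of ideals of $K$, so $D$ is a finite union of members of $\Sat$. By \eqref{eq:cover} this applies to $X$. Hence every ideal is included in a member of $\Sat$.

Let $J$ be an ideal, and let $D$ be the union of the members of $K$ included in $J$. If $J=D$, then $J$ is a finite union of members of $\Sat$, and hence is one of them. Otherwise $J\setminus D$ is a nonempty upper-closed subset of the directed set $J$, so it is cofinal in $J$. It includes no $\kappa$-chain, so it has fewer than $\kappa$ elements. Then $J$ is small.

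(3) By (1) and (2), each block contains $\kappa$ small ideals, and hence a $\kappa$-chain of them. Its union $L_b$ is an ideal, which is not small by (b). So $L_b\in\Sat$. If $L_b\subseteq L_c$, then by (b) a term of the $b$-th block is included in a term of the $c$-th block. Therefore $b\le c$.
\end{proof}

For a monomial, iterating Lemma~\ref{lem:divide} gives a stratification of the ideals. In the model case $X=\kappa_1\times\dots\times\kappa_n$, the set $\Z_A$ below consists of the ideals that are bounded in the coordinates from $A$.

\begin{lemma}\label{lem:strata}
Let $X$ be a \textsc{bqo} whose type is a monomial $\kappa_1\cdots\kappa_n$. There are lower-closed sets $\Z_A\subseteq\I X$ $(A\subseteq[n])$, with $\Z_\emptyset=\I X$ and $\Z_B\subseteq\Z_A$ for $A\subseteq B$, such that the \emph{strata} $P_A=\Z_A\setminus\bigcup_{B\supsetneq A}\Z_B$ satisfy:
\begin{equation}\label{eq:star}
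\text{every progressive sequence of length $\kappa_A$ in $P_A$ is cofinal in $\Z_A$.}
\end{equation}
In particular, the strata cover $\I X$, $\otp(P_A)\le\kappa_A$, and $P_A$ is cofinal in $\Z_A$ whenever $\otp(P_A)=\kappa_A$.
\end{lemma}

\begin{proof}
If $n=0$, then $\I X$ is a single point. Let $n>0$, and apply Lemma~\ref{lem:divide} with $\kappa=\kappa_1$. The induction hypothesis for $K$ gives lower-closed subsets $\E_A$ of $\Sat$, with strata $Q_A$, for $A\subseteq\{2,\dots,n\}$. Taking lower closures in $\I X$, put
\[
\Z_A=\dn\E_A,\qquad \Z_{A\cup\{1\}}=\dn\{J\in\Z_A\;;\;J\text{ is small}\}.
\]
The required inclusions hold, and $\Z_\emptyset=\I X$ because $\Sat$ is cofinal.

A member of $P_A$ is not small, so it belongs to $\Sat$. Hence $P_A\subseteq Q_A$. Since $\E_A$ is cofinal in $\Z_A$, the induction hypothesis gives \eqref{eq:star} for $A$.

Now take a progressive sequence of length $\kappa\cdot\kappa_A$ in $P_{A\cup\{1\}}$, and let $(L_b)_{b<\kappa_A}$ be given by Lemma~\ref{lem:divide}(3). The chain defining $L_b$ lies in $\dn\E_A$, and $|\E_A|<\kappa$. By (a), applied in $\I X$, it lies below a single member of $\E_A$. So $L_b\in\E_A$. If $L_b$ were in $\E_B$ for some $B\supsetneq A$, that chain would lie in $\Z_{B\cup\{1\}}$, which is disjoint from $P_{A\cup\{1\}}$. Hence $L_b\in Q_A$, and the $L_b$ are cofinal in $\E_A$ by the induction hypothesis.

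It follows that every member of $\Z_{A\cup\{1\}}$ is included in a small ideal which is included in some $L_b$. By (b), it is included in a term of the given sequence. This proves \eqref{eq:star} for $A\cup\{1\}$.

Finally, each ideal $J$ belongs to $P_A$ for any maximal $A$ with $J\in\Z_A$, and a cofinal progressive sequence cannot be extended.
\end{proof}

\begin{lemma}\label{lem:monomial}
If the type of a \textsc{bqo} $X$ is a monomial $m$, then
\begin{enumerate}
\item $\otp(\I^rX)\le m^{[r]}$ for $r=1,2$;
\item $\otp(\D X\setminus\{X\})\le2^{\partial m}$;
\item $\otp(\D\I X)\le u(m)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Lemma~\ref{lem:strata} gives $\otp(\I X)\le\bigoplus_A\kappa_A=m^{[1]}$. Applying this to $P_A$, padded to type $\kappa_A$, gives $\otp(\I P_A)\le\kappa_A^{[1]}$. The copies of the $\I P_A$ cover $\I^2X$, so $\otp(\I^2X)\le m^{[2]}$.

(2) As $X$ is directed, it is the greatest ideal. So $\otp(\I X\setminus\{X\})\le\partial m$. Since $\D X\setminus\{X\}\cong\F(\I X\setminus\{X\})$, Fact~\ref{fact:fin} applies.

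(3) For $D\in\D\I X$, the family $\{A\;;\;\Z_A\not\subseteq D\}$ is hereditary. Fix its value $\Delta$. The map $D\mapsto(D\cap P_A)_{A\in\Delta}$ is then an embedding, since $D$ includes all the other strata.

Let $A\in\Delta$. If $\otp(P_A)=\kappa_A$, then $P_A$ is cofinal in $\Z_A$, so $D\cap P_A$ is a proper lower-closed subset of $P_A$. If $\otp(P_A)<\kappa_A$, then $D\cap P_A$ is a proper lower-closed subset of the padding of $P_A$ to type $\kappa_A$. In both cases, by (2), this coordinate ranges over a set of type at most $2^{\partial\kappa_A}$. So the sets $D$ with the given $\Delta$ have type at most $2^{\bigoplus_{A\in\Delta}\partial\kappa_A}$. Summing over all hereditary $\Delta$, including the empty one, gives $u(m)+1$.
\end{proof}

\begin{lemma}\label{lem:ideals}
If a \textsc{bqo} $X$ has type $\alpha$, then $\otp(\I^rX)\le\alpha^{[r]}$ for $r=1,2$. The inequality is strict if $\alpha$ is not multilinear.
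\end{lemma}

\begin{proof}
First let $\alpha=m\beta$ be a single non-monomial term. We prove $\otp(\I X)<m|\beta|^+$ by induction on the number of factors of $m$. If $m=1$, this holds because $|\I X|\le|\beta|$. Let $m=\kappa m'$, where $\kappa$ is the first factor. In Lemma~\ref{lem:divide}, $K$ has type $m'\beta$, so $\iota=\otp(\Sat)<m'|\beta|^+$. Part (3) of that lemma gives $\otp(\I X)<\kappa(\iota+1)\le m|\beta|^+$.

Consequently $\otp(\I X)\le m\beta'$ for some indecomposable $\beta'$ with $\beta\le\beta'<|\beta|^+$. This $\beta'$ is wild and smaller than every factor of $m$. Applying the last paragraph to a padding of $\I X$ gives $\otp(\I^2X)<m|\beta|^+$.

For general $\alpha$, partition $X$ into sets $X_j$ whose types are the terms of $\alpha$. The copies of the $\I^rX_j$ cover $\I^rX$. By Lemma~\ref{lem:monomial}, the monomial terms contribute at most $\rho=\bigoplus_jm_j^{[r]}$. If there are other terms, they contribute some $\xi<\theta$, and $\rho\oplus\xi<\rho+\theta$; both statements hold because $\theta$ is indecomposable.
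\end{proof}

\subsection{Proof of the upper bounds}\label{sub:upper}

Let $X$ be a \textsc{bqo} of type $\alpha$. If $\alpha$ is not multilinear, both strict bounds follow from \eqref{eq:DFI}, Fact~\ref{fact:fin} and Lemma~\ref{lem:ideals}.

Let $\alpha$ be multilinear, and partition $X$ into sets $X_j$ of types $m_j$. Then $\D X$ embeds into $\prod_j\D X_j$, and Lemma~\ref{lem:monomial}(2) gives the first bound.

By \eqref{eq:DFI}, $\D^2X$ embeds into $\F W$, where $W=\prod_j\D\I X_j$. The two are isomorphic when $X$ is the disjoint sum of the $X_j$. The $j$-th factor of $W$ has the greatest element $1_j=\I X_j$. Its other elements lie below $c_j=\I X_j\setminus\{X_j\}$, and by Lemma~\ref{lem:monomial}(3) they form a set of type at most $u_j=u(m_j)$. For $A\subseteq[k]$, let
\[
W_A=\{w\in W\;;\;w_j\ne1_j\text{ exactly when }j\in A\},
\]
and let $t_A$ be the greatest element of $W_A$. Then $\otp(W_A\setminus\{t_A\})\le u_A-1$.

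The set $T=\prod_j\{c_j,1_j\}$ of all the $t_A$ is upper-closed in $W$. A member of $W_A$ lies below $t_{A'}$ exactly when $A'\subseteq A$. Hence the lower-closed subsets of $T$ are the sets $U_\Delta=\{t_A\;;\;A\notin\Delta\}$, with $\Delta$ hereditary and possibly empty. In the notation of Lemma~\ref{lem:cells},
\begin{equation}\label{eq:WDelta}
W/U_\Delta=\bigcup_{A\in\Delta}(W_A\setminus\{t_A\}),\qquad
\otp(W/U_\Delta)\le\sigma_\Delta:=\bigoplus_{A\in\Delta}(u_A-1).
\end{equation}
That lemma and Fact~\ref{fact:fin} now give the second bound:
\begin{equation}\label{eq:second}
\otp(\F W)\le\bigoplus_\Delta\otp(\F(W/U_\Delta))\le\bigoplus_\Delta2^{\sigma_\Delta}=E(u_1,\dots,u_k)+1 .
\end{equation}

\section{Extremal set systems and Rado's ordering}\label{sec:lower}

\subsection{Lower bounds for finite powersets}

We use two devices of Altman and Weiermann~\cite{AW}: coding the digits of an ordinal by a finite set, and moving new points beyond those already chosen. We prove the versions that we need.

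\begin{lemma}\label{lem:digits}
Let $(W_b)_{b<\delta}$ be a progressive sequence of subsets of a \textsc{wqo} $W$. Suppose that $\otp(\F(W_b\setminus\dn F))\ge\eta_b>0$ for every $b$ and every finite $F\subseteq\bigcup_{c>b}W_c$. Then $\otp(\F W)$ is at least the ordinal product $\prod_{b<\delta}\eta_b$.
\end{lemma}

\begin{proof}
For each $b$ and $F$, fix finite sets $G(b,F,a)\subseteq W_b\setminus\dn F$ $(a<\eta_b)$ whose lower closures form a progressive sequence. We may take $G(b,F,0)=\emptyset$.

The product is the order type of the finitely supported sequences $a=(a_b)_b$, $a_b<\eta_b$, compared at the largest index where they differ. Given $a$, start with $F=\emptyset$. Go through the support of $a$ in decreasing order, and at the index $b$ add $G(b,F,a_b)$ to $F$. Let $w(a)$ be the lower closure of the final set.

Suppose $a>a'$, and let $b$ be the largest index where they differ. The two constructions reach $b$ with the same $F$. Some $x\in G(b,F,a_b)$ lies outside $\dn G(b,F,a'_b)$. It also lies outside $\dn F$ and outside $\dn W_c$ for all $c<b$. Hence $w(a)\not\subseteq w(a')$, so the $w(a)$ form a progressive sequence.
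\end{proof}

For an infinite cardinal $\kappa$, call $W$ \emph{$\kappa$-narrow} if $|\dn w|<\kappa$ for all $w\in W$. Then $\F W$ is $\kappa$-narrow too.

\begin{lemma}\label{lem:narrow}
If a \textsc{wqo} $W$ is $\kappa$-narrow and $\otp(W)\ge\lambda=\kappa\delta>0$, then $\otp(\F W)\ge2^\lambda$ and $\otp(\F^2W)\ge2^{2^\lambda}$.
\end{lemma}

\begin{proof}
Let $W_b$ be the blocks of a progressive sequence of length $\kappa\delta$. For finite $F$, the set $W_b\setminus\dn F$ has $\kappa$ elements. So Lemma~\ref{lem:digits} gives $\otp(\F W)\ge\kappa^\delta=2^\lambda$. Since $\kappa^\delta$ is again of the form $\kappa\delta'$, the same argument applies to $\F W$.
\end{proof}

For a monomial $m=\kappa_1\cdots\kappa_n$, let $X_m=\kappa_1\times\dots\times\kappa_n$. For a multilinear $\tau$, let $X_\tau$ be the disjoint sum of the $X_m$ over the terms $m$ of $\tau$. It is a \textsc{bqo} of type $\tau$.

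The ordering $Z=\I^rX_\tau$ is a disjoint sum of \emph{boxes} $\prod_i(\kappa_i+r)$. A point $z$ of a box is a \emph{vertex} if $z_i\ge\kappa_i$ for all $i$. A \emph{face} is obtained by letting a nonempty set $A$ of \emph{free} coordinates range over the values $z_i<\kappa_i$, and fixing each other coordinate at a value $z_i\ge\kappa_i$. This face has type $\kappa_A$, and it is $\kappa$-narrow for the first factor $\kappa$ of $\kappa_A$. The finitely many faces partition the non-vertices.

For each finite set $F$ of non-vertices, there is an embedding $s_F\colon Z\to Z$ which maps every face into itself and whose image is disjoint from $\dn F$. Indeed, in each coordinate of each box, use $\xi\mapsto a_i+\xi$, where $a_i<\kappa_i$ exceeds all the values below $\kappa_i$ that points of $F$ take in that coordinate.

\begin{lemma}\label{lem:faces}
Let $Y$ be a union of faces, and $\lambda$ the natural sum of their types. Let $Q$ be a possibly empty \textsc{wqo}, and $\eta=\otp(\F Q)$. Then $\otp(\F(Y\sqcup Q))\ge2^\lambda\eta$. If $Y\ne\emptyset$, then also $\otp(\F^2(Y\sqcup Q))\ge2^{2^\lambda\eta}$.
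\end{lemma}

\begin{proof}
If a point of one face lies below a point of another, the second face has a smaller set of free coordinates, or has the same set and larger fixed values. So the faces of $Y$ can be listed progressively as $Y_0,\dots,Y_{N-1}$, with non-increasing types $\lambda_0,\dots,\lambda_{N-1}$. Put $Y_N=Q$. For $b<N$ and finite $F\subseteq Y\sqcup Q$, the map $s_{F\cap Y}$ embeds $Y_b$ into $Y_b\setminus\dn F$. Lemmas~\ref{lem:digits} and \ref{lem:narrow} now give the first inequality.

For the second, write $\lambda=\lambda_0+\lambda'$ and $\delta=2^{\lambda'}\eta$. By the first inequality, there are finite sets $G_b\subseteq Y_1\cup\dots\cup Y_N$ $(b<\delta)$ whose lower closures form a progressive sequence. Put
\[
W_b=\{\dn(G_b\cup G)\;;\;G\subseteq Y_0\text{ finite}\}\subseteq\F(Y\sqcup Q).
\]
No point of $G_b$ lies below a point of $Y_0$, so $(W_b)_{b<\delta}$ is progressive.

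Given $b$ and a finite $\G\subseteq\F(Y\sqcup Q)$, let $F$ consist of the points of $Y$ that belong to $G_b$ or are maximal in a member of $\G$. The sets $\dn(G_b\cup s_F[G])$, for finite nonempty $G\subseteq Y_0$, form a copy of $\F Y_0\setminus\{\emptyset\}$ inside $W_b\setminus\dn\G$. This copy is $\kappa$-narrow for the first factor $\kappa$ of $\lambda_0$, and its type is at least the infinite ordinal $2^{\lambda_0}$. By Lemma~\ref{lem:narrow}, we may take $\eta_b=2^{2^{\lambda_0}}$ in Lemma~\ref{lem:digits}. The resulting product is $2^{2^{\lambda_0}\delta}=2^{2^\lambda\eta}$.
\end{proof}

\subsection{Optimality for multilinear ordinals}

We show that $X_\alpha$ attains both bounds of Theorem~\ref{thm:main}(1).

The types of the faces of $\I X_m$ have natural sum $\partial m$. By Lemma~\ref{lem:faces}, the proper lower-closed subsets of $X_m$ have type at least $2^{\partial m}$. So $\otp(\D X_m)\ge2^{\partial m}+1$. Since $\D X_\alpha\cong\prod_j\D X_{m_j}$, the first bound is attained.

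For the second, use the notation of Section~\ref{sub:upper} with $X_j=X_{m_j}$. Each $\sigma_\Delta$ is zero or a limit, so $2^{\sigma_\Delta}$ is indecomposable. By Lemma~\ref{lem:cells}, equality holds throughout \eqref{eq:second} once we prove
\begin{equation}\label{eq:goal}
\otp(\F(W/U_\Delta))\ge2^{\sigma_\Delta}.
\end{equation}

Identify $W$ with $\F Z$, where $Z=\I^2X_\alpha$. Divide it into the cells $C_S\cong\F(Z/S)$ determined by the upper-closed set $V$ of vertices. Each $Z/S$ is a union of faces; let $\lambda_S$ be the natural sum of their types. By Fact~\ref{fact:fin} and Lemma~\ref{lem:faces}, $\otp(C_S)=2^{\lambda_S}$.

We first count the cells. Label a vertex $v$ of the $j$-th box by the set $B=\{i\;;\;v_i=\kappa_i\}$. Choosing $S\in\D V$ amounts to choosing, for each $j$, the hereditary family $\Delta_j$ of labels of the vertices omitted from $S$. A non-vertex $z$ of this box belongs to $Z/S$ exactly when $\{i\;;\;z_i\le\kappa_i\}\in\Delta_j$. Therefore
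\[
\lambda_S=\bigoplus_j\bigoplus_{B\in\Delta_j}\partial\kappa_{j,B},
\]
where $\kappa_{j,B}$ is the product of the factors of $m_j$ indexed by $B$. The cell $C_S$ lies in $W_A$ for $A=\{j\;;\;\Delta_j\ne\emptyset\}$. By distributivity, the ordinals $2^{\lambda_S}$ of the cells in $W_A$ have natural sum $u_A$. Exactly one of these cells has $\lambda_S=0$, namely $\{t_A\}$. So, by \eqref{eq:WDelta}, $W/U_\Delta$ is a union of cells with $Z/S\neq\emptyset$, and their types have natural sum $\sigma_\Delta$.

Next, let $C_S$ be one of these cells and let $\G\subseteq W/U_\Delta$ be finite. We claim that $C_S\setminus\dn\G$ includes a copy of $\F(Z/S)$. Let $F$ consist of the non-vertices that are maximal in a member of $\G$. Choose a finite $H\subseteq s_F[Z/S]$ meeting every face of $Z/S$. The sets
\[
\dn(S\cup H\cup s_H[G])\qquad(G\subseteq Z/S\text{ finite})
\]
form a copy of $\F(Z/S)$ in $C_S$. Suppose one of them is included in some $g\in\G$, say $g\in C_{S'}$. Then $S\subseteq S'$, so $\emptyset\ne Z/S'\subseteq Z/S$, and $H$ has a point in $Z/S'$. This point lies outside $\dn(S'\cup F)$, although $H\subseteq g\subseteq\dn(S'\cup F)$. This contradiction proves the claim.

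List the cells of $W/U_\Delta$ as in Lemma~\ref{lem:cells}. By the claim and Lemma~\ref{lem:faces}, we may apply Lemma~\ref{lem:digits} with the factor $2^{2^{\lambda_S}}$ for $C_S$. The ordinals $2^{\lambda_S}$ are indecomposable and non-increasing, so the product is $2^{\sigma_\Delta}$. This proves \eqref{eq:goal}.

\subsection{Optimality for the other ordinals}

In Rado's ordering~\cite{Rado}, the columns generate an infinite antichain of ideals. We add comparisons between the columns, so that the ordering becomes a \textsc{bqo} while the columns still generate a long progressive sequence of ideals.

\begin{lemma}\label{lem:rado}
Let $\beta$ be wild and $\gamma<|\beta|^+$. There is a \textsc{bqo} $R$ with $\otp(R)\le\beta$ and $\otp(\I R)\ge\gamma$.
\end{lemma}

\begin{proof}
Let $\mu=|\beta|$ and $\nu=\mathrm{cf}(\mu)$. Choose $e\colon\gamma\to\nu$ so that $\Gamma_j=\{p<\gamma\;;\;e(p)\le j\}$ has fewer than $\mu$ elements for every $j<\nu$. Order $\gamma$ by letting $p\sqsubseteq p'$ if $p\le p'$ and $e(p)\le e(p')$. This is a \textsc{bqo}, as it embeds into $\gamma\times\nu$. On $R=\{(p,j)\;;\;p<\gamma,\ e(p)\le j<\nu\}$, define
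\[
(p,j)\le(p',j')\iff(p\sqsubseteq p'\text{ and }j\le j')\ \text{ or }\ j<e(p').
\]
Both alternatives imply $e(p)\le e(p')$ and $j\le j'$, and the second implies $j<j'$. It follows that the relation is transitive and antisymmetric. It extends the ordering induced by $(\gamma,\sqsubseteq)\times\nu$, so $R$ is a \textsc{bqo}.

We have $R\setminus\up(p,j)\subseteq\Gamma_j\times\nu$. If $\mu$ is singular, this set has fewer than $\mu$ elements, and so $\otp(R)\le\mu\le\beta$. If $\mu$ is regular, its type is at most
\[
\otp(\Gamma_j,\sqsubseteq)\otimes\mu=\mu\cdot\otp(\Gamma_j,\sqsubseteq)<\mu^2,
\]
and so $\otp(R)\le\mu^2\le\beta$.

Let $I_p$ be the ideal generated by the chain $\{(p,j)\;;\;e(p)\le j<\nu\}$. Suppose $I_p\subseteq I_{p'}$, and take $j\ge e(p),e(p')$. Then $(p,j)\le(p',j')$ for some $j'$, and only the first alternative can hold. Hence $p\le p'$. Thus $(I_p)_{p<\gamma}$ is progressive.
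\end{proof}

Suppose $\alpha$ is not multilinear. Let $\tau$ be the sum of its monomial terms, and choose a non-monomial term $m\beta$ with $m|\beta|^+=\theta$. For $0<\gamma<|\beta|^+$, take $R$ from Lemma~\ref{lem:rado}. The \textsc{bqo} $X_\tau\sqcup(X_m\times R)$ has type at most $\tau\oplus m\beta\le\alpha$. Let $X^\gamma$ be its padding to type $\alpha$.

Put $Q^\gamma=X_m\times\I R$, so that $\otp(Q^\gamma)\ge m\gamma$. We claim that
\begin{equation}\label{eq:Q}
\sup_\gamma\otp(\F Q^\gamma)\ge2^\theta,\qquad \sup_\gamma\otp(\F^2Q^\gamma)\ge2^{2^\theta}.
\end{equation}
If $m=1$, then $\theta=|\beta|^+=2^\theta$, and it suffices that $Q^\gamma$ embeds into $\F Q^\gamma$ and $\F^2Q^\gamma$. If $m$ has first factor $\kappa$, then $|\I R|\le|\beta|<\kappa$. So $Q^\gamma$ is $\kappa$-narrow, and Lemma~\ref{lem:narrow} applies with $\lambda=m\gamma$.

Fix $r\in\{1,2\}$. Let $Y$ be the union of all faces of $\I^rX_\tau$, and $\lambda$ the natural sum of their types. Then $\tau^{[r]}$ is $\lambda$ plus a finite number, so $\alpha^{[r]}=\lambda+\theta$. The ordering $Y\sqcup Q^\gamma$ embeds into $\I^rX^\gamma$. Hence $\F^r(Y\sqcup Q^\gamma)$ embeds into $\D^rX^\gamma$ by \eqref{eq:DFI}. We conclude that
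\[
\sup_\gamma\otp(\D^rX^\gamma)\ge
\begin{cases}
2^{\lambda+\theta}&(r=1),\\
2^{2^{\lambda+\theta}}&(r=2).
\end{cases}
\]
If $Y=\emptyset$, this is \eqref{eq:Q}. Otherwise it follows from Lemma~\ref{lem:faces} and the first inequality of \eqref{eq:Q}. The proof of Theorem~\ref{thm:main} is complete. \qed

\begin{corollary}
Let $\alpha$ have infinite cardinality $\kappa$. If $\kappa$ is regular and $\alpha<\kappa^2$, both bounds of Theorem~\ref{thm:main} are smaller than $\kappa^+$. Otherwise both are equal to $\kappa^+$.
\end{corollary}

\begin{proof}
In the first case, every non-monomial term $m\beta$ has $|\beta|<\kappa$. So all the ordinals occurring in the bounds have cardinality at most $\kappa$. In the second case, the first term of $\alpha$ is wild, so $\alpha^{[1]}=\alpha^{[2]}=\kappa^+$.
\end{proof}

\begin{example}
Here are some values of the least upper bounds.
\[
\renewcommand{\arraystretch}{1.4}
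\begin{array}{c|c|c|c}
\otp(\qo\M)&\dim\op[\M]&\otp(\qo{\op[\M]})&\text{attained}\\\hline
\omega&\omega+1&\omega+2&\text{yes}\\
\omega\cdot2&\omega^2+\omega\cdot2+1&\omega^{\omega+4}+\omega^2+\omega\cdot2+2&\text{yes}\\
\omega^2\le\alpha<\omega_1&\omega_1&\omega_1&\text{no}\\
\omega_1&\omega_1+1&\omega_1+2&\text{yes}\\
\omega_1\cdot\omega^2&\omega_1^{\omega_1}&\omega_1^{\omega_1^{\omega_1}}&\text{no}\\
\omega_\omega&\omega_{\omega+1}&\omega_{\omega+1}&\text{no}
\end{array}
\]
The upper bounds apply in particular to the memberwise $\omega$-closure and shuffle-closure of a class of languages, which are the applications of Proposition~\ref{prop:akama} given in \cite{A2}.
\end{example}

\appendix
\section{The order type of a set system}

\begin{definition}[{\cite[Definitions~3 and 4]{A1}}]\label{def:dim}
A \emph{bad learning sequence} of $\L$ is a sequence $\langle(t_0,L_1),\dots,(t_{n-1},L_n)\rangle$ such that $\{t_0,\dots,t_{i-1}\}\subseteq L_i\in\L$ for $1\le i\le n$, and $t_i\notin L_i$ for $1\le i<n$. These sequences form a tree. When it is well-founded, $\dim\L$ is the rank of its root.
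\end{definition}

\begin{proof}[Proof of Lemma~\ref{lem:translate}]
Let $P$ be $\M$ ordered by reverse inclusion, and let $\L=\op[\M]$. Complementation embeds $P$ into $\D X$, and it is an isomorphism if $\M=\closure X$.

In a bad learning sequence of $\L$, we have $t_i\in L_j\setminus L_i$ for $1\le i<j$. Forgetting the $t_i$ and using Fact~\ref{fact:otp}(1), we get $\dim\L\le\otp(\L,\supseteq)$. This is at most $\otp(P)$, because $(\L,\supseteq)$ is a monotone image of $P$.

For equality, take a new symbol $*$ and the deformation
\[
\op(M)=\{*\}\cup\{N\in\M\;;\;M\not\subseteq N\}.
\]
If $M_j\not\subseteq M_i$ for $1\le i<j\le n$, then
\[
\bigl\langle(*,\op(M_1)),\ (M_1,\op(M_2)),\ \dots,\ (M_{n-1},\op(M_n))\bigr\rangle
\]
is a bad learning sequence. This correspondence preserves proper extension of sequences, so $\dim\op[\M]\ge\otp(P)$.

For an arbitrary $\op$, the map $y\mapsto\{M\in\M\;;\;y\in\op(M)\}$ embeds $\qo\L$ into $\D P\setminus\{\emptyset\}$. Hence $\qo\L$ is a \textsc{bqo}, and $1+\otp(\qo\L)\le\otp(\D P)\le\otp(\D^2X)$. For the deformation $\op(M)=\{U\in\D P\;;\;M\in U\}$, this embedding is onto.
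\end{proof}

\end{document}
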